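\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}

\begin{document}

\title{A refined Entropy Power Inequality for subset sums with quantum conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Entropy Power Inequality with quantum conditioning bounds the conditional entropy of the sum of two random vectors that are conditionally independent given a quantum system.
We refine this inequality and extend it to overlapping sums of any number of conditionally independent vectors with finite second moments.
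We write the conditional entropy power as the geometric mean of a one-parameter family of entropy powers, and prove the inequality for each member of the family.
The resulting bound is saturated by independent scalar Gaussian variables, each with its own arbitrary Gaussian quantum memory.
As applications, we prove a monotone entropic central limit theorem with quantum conditioning, with an explicit limit when the variance and the conditional entropy are finite, and we find the optimal constant of the Euclidean logarithmic Sobolev inequality with quantum conditioning.
\end{abstract}

\section{Introduction}
Let $X$ be a random variable with values in $\R^n$, correlated with a quantum system $M$.
The uncertainty about $X$ left to an observer who holds $M$ is measured by the conditional entropy $S(X|M)$, or equivalently by the conditional entropy power
\begin{equation}
N(X|M)=\frac{1}{2\pi e}\exp\frac{2S(X|M)}{n}\;.
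\end{equation}
De Palma \cite{DP} extended the Entropy Power Inequality of Shannon and Stam \cite{Shannon,Stam} to this setting.
If $X$ and $Y$ are conditionally independent given $M$, have finite second moments, and the state of $M$ depends continuously on their values, then
\begin{equation}\label{eq:DP}
N(X+Y|M)\ge N(X|M)+N(Y|M)\;.
\end{equation}

No better bound in terms of $N(X|M)$ and $N(Y|M)$ alone is possible, but \eqref{eq:DP} has two limitations.
The first concerns Gaussian states.
Without conditioning, any two independent scalar Gaussian variables give equality.
When they are correlated with Gaussian quantum memories, \eqref{eq:DP} is in general strict, and it can underestimate $N(X+Y|M)-N(X|M)$ by an arbitrarily large factor (Remark \ref{rem:gap}).

The second concerns sums of many variables.
Put $[k]=\{1,\ldots,k\}$ and $X_A=\sum_{i\in A}X_i$.
A \emph{fractional packing} is a family of weights $\beta_A\ge0$, indexed by the nonempty $A\subseteq[k]$, such that
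\begin{equation}\label{eq:pack}
\sum_{A\ni i}\beta_A\le1\qquad\text{for any }i\in[k]\;.
\end{equation}
For independent variables without conditioning one has $N(X_{[k]})\ge\sum_A\beta_AN(X_A)$, by the work of Artstein, Ball, Barthe and Naor \cite{ABBN}, Madiman and Barron \cite{MB}, and Madiman and Ghassemi \cite{MG}.
This shows that the entropy is monotone in the central limit theorem.
Iterating \eqref{eq:DP} only handles disjoint sets $A$.

Other known inequalities with quantum conditioning cover bosonic inputs \cite{DT}, additive noise \cite{DH}, general linear mixing of several inputs \cite{FD}, and the Brascamp--Lieb inequalities \cite{DT2}.
None of them bounds the entropy of a sum from below by the entropies of overlapping partial sums.
Beigi and Mehrabi \cite{BM} proved such a bound for bosonic states, without conditioning.
The recently announced proof of the Entropy Photon-number Inequality \cite{EPnI} also concerns bosonic states without conditioning.

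\subsection{Our contribution}
Throughout the paper, the random variables have finite second moments and the Hilbert space of $M$ is separable.
We need neither continuity of the conditional states nor finiteness of the entropy of $M$.

We associate to $X$ and $M$ an \emph{entropy power profile} $N_s(X|M)$, $0<s<1$ (Definition \ref{def:N}), which satisfies
\begin{equation}\label{eq:geo}
\ln N(X|M)=\int_0^1\ln N_s(X|M)\dd s\;.
\end{equation}
When $S(X|M)$ is finite, the profile is constant iff the states of $M$ conditioned on $X$ commute (Proposition \ref{prop:flat}).
Our main result (Theorem \ref{thm:EPI}) is that each $N_s$ obeys the inequality for subset sums.
Consequently, if $X_1,\ldots,X_k$ are conditionally independent given $M$, then for any fractional packing
\begin{equation}\label{eq:main}
N(X_{[k]}|M)\ \ge\ \exp\int_0^1\ln\Big(\sum_A\beta_A\,N_s(X_A|M)\Big)\dd s\ \ge\ \sum_A\beta_A\,N(X_A|M)\;.
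\end{equation}
The inequality between the outer terms extends \cite{ABBN,MB,MG} to quantum conditioning and contains \eqref{eq:DP}.
The middle term improves \eqref{eq:DP} already for two variables: for finite conditional entropies, the improvement is strict unless the two profiles are proportional.
It is exact for independent scalar Gaussian variables with their own Gaussian memories (Proposition \ref{prop:Gauss}).

We give two applications whose statements do not involve the profile.
For independent copies of $(X,M)$, the conditional entropy of the normalized sum is nondecreasing in the number of copies, and we compute its limit when $S(X|M)$ is finite (Theorem \ref{thm:CLT}).
If $f$ is the operator-valued density of $(X,M)$ and $\sqrt f$ has a square integrable gradient, we prove
\begin{equation}\label{eq:LSI}
\exp\frac{2S(X|M)}{n}\int_{\R^n}\big\|\nabla\sqrt{f(x)}\big\|_2^2\dd x\ \ge\ 4n\;,
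\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm (Theorem \ref{thm:LSI}).
For any $n$, $4$ is the best constant valid for all $M$.
Without conditioning, the best constant is $\pi e/2\approx4.27$.

The proof uses the heat semigroup, as in \cite{Stam,DP}.
The relevant Fisher information is an average over $s$ of Fisher informations whose inner products are linear in the state \cite{LR}.
The idea of combining this representation with the orthogonal decomposition used in \cite{MB} is due to Beigi and Mehrabi \cite{BM}, who average over $s$ and then integrate along the heat flow.
The refinement in \eqref{eq:main} comes from integrating along the flow first, with speeds that depend on $s$.

Section \ref{sec:XM} describes the conditionally independent states.
Section \ref{sec:Stam} introduces the profile and proves the Stam inequality, from which Section \ref{sec:EPI} derives \eqref{eq:main}.
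The applications are in Section \ref{sec:app}, and Section \ref{sec:concl} concludes.

\section{Random variables with a quantum memory}\label{sec:XM}
\subsection{Conditional entropy}
Let $\HH$ be the Hilbert space of $M$.
We describe a classical-quantum state by a random density operator $\rho$ on $\HH$, the state of $M$ conditioned on all the classical variables.
We put $\rho(x)=\E[\rho|X=x]$ and $\rho_M=\E\rho$.
If $X$ has probability density $p$, the operator-valued density of $(X,M)$ is $f(x)=p(x)\rho(x)$.
We define
\begin{equation}
S(X|M)=S(X)-I(X:M)\in[-\infty,\infty)\;,\qquad I(X:M)=\E\,D(\rho(X)\|\rho_M)\;,
\end{equation}
where $D$ is the quantum relative entropy and $S(X)$ is the Shannon differential entropy, equal to $-\infty$ if $X$ has no density.
This agrees with the definition $S(M|X)+S(X)-S(M)$ of \cite{DP} whenever those three terms are finite.

\subsection{Conditional independence}
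If $U$ and $V$ take finitely many values, $I(U:V|M)=I(U:VM)-I(U:M)$ is a difference of finite terms.
\begin{defn}\label{def:ind}
$X_1,\ldots,X_k$ are conditionally independent given $M$ if $I(U:V|M)=0$ whenever $U$ is a finitely valued function of one $X_i$ and $V$ is a finitely valued function of the other variables.
\end{defn}
For $k=2$, this follows by data processing from the hypothesis $I(X_1:X_2|M)=0$ of \cite{DP}.
It also holds for \emph{product states}, in which $M=M_1\ldots M_k$ and the pairs $(X_i,M_i)$ are independent.

We show that direct sums of product states are the only examples.
For two variables in finite dimension this is the theorem of \cite{HJPW}, extended to separable Hilbert spaces under finite entropy assumptions in \cite{JP,HZH}.
We follow the method of those works, and rely on three known facts about separable Hilbert spaces.
\begin{enumerate}
\item[(F1)] If a channel preserves the finite relative entropies $D(\sigma_u\|\sigma)$ of finitely many states $\sigma_u$, then a single channel recovers all the $\sigma_u$ from their images (Petz's theorem, see \cite{JP,JRSWW}).
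\item[(F2)] If a channel $\Phi$ has a faithful invariant state, the Ces\`aro means of the powers of $\Phi^\dag$ converge pointwise ultraweakly to a normal conditional expectation onto the commutant of the Kraus operators and their adjoints \cite[Propositions 1 and 4, Section 3.2]{CJ}.
\item[(F3)] Let $\sigma$ be a faithful state. A von Neumann subalgebra of $\mathcal B(\HH)$ is the range of a normal conditional expectation preserving $\sigma$ iff it is invariant under $a\mapsto\sigma^{it}a\sigma^{-it}$ \cite{Takesaki}. In this case it is atomic \cite{Tomiyama}. That is, $\HH=\bigoplus_\alpha\mathcal L_\alpha\otimes\mathcal R_\alpha$, the algebra is $\bigoplus_\alpha\mathcal B(\mathcal L_\alpha)\otimes1$, and the states preserved by the expectation have the form $\bigoplus_\alpha\sigma_\alpha\otimes\theta_\alpha$ with fixed states $\theta_\alpha$.
\end{enumerate}

\begin{thm}[structure of conditional independence]\label{thm:ind}
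Let $X_1,\ldots,X_k$ be conditionally independent given $M$.
Then the support of $\rho_M$ is a countable direct sum $\bigoplus_c\HH_{1,c}\otimes\cdots\otimes\HH_{k,c}$, and the state of $X_1\ldots X_kM$ is a mixture, with probabilities $r_c$, of product states on the summands.
\end{thm}
\begin{proof}
We can assume that $\rho_M$ is faithful.
For a bounded random variable $\varphi$, let $T(\varphi)$ be the bounded operator with $\E[\varphi\rho]=\rho_M^{1/2}T(\varphi)\rho_M^{1/2}$.

Take $U,V$ as in Definition \ref{def:ind}, and put $\tau_{uv}=\E[1_{U=u,V=v}\,\rho]$ and $\tau_u=\sum_v\tau_{uv}$.
Since $I(U:VM)=I(U:M)$, (F1) applies to the channel that discards $V$.
It gives Kraus operators $K_{vj}$ with $\sum_jK_{vj}\tau_uK_{vj}^\dag=\tau_{uv}$.
The channel formed by all the $K_{vj}$ fixes each $\tau_u$, hence also $\rho_M$.
By (F2) and (F3), $\tau_u=\bigoplus_\alpha\sigma_{\alpha,u}\otimes\theta_\alpha$ and $K_{vj}=\bigoplus_\alpha1\otimes K_{vj}^\alpha$.
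Thus $\tau_{uv}=\bigoplus_\alpha\sigma_{\alpha,u}\otimes\theta_{\alpha,v}$ with $\sum_v\theta_{\alpha,v}=\theta_\alpha$.
For functions $\varphi$ of $U$ and $\psi$ of $V$, this implies
\begin{equation}\label{eq:T}
T(\varphi\psi)=T(\varphi)T(\psi)\;,\qquad\big[\rho_M^{it}T(\varphi)\rho_M^{-it},\,T(\psi)\big]=0\;.
\end{equation}

Let $\mathcal A_i$ be the von Neumann algebra generated by the $\rho_M^{it}T(\varphi)\rho_M^{-it}$, with $t\in\R$ and $\varphi$ an indicator function of $X_i$.
These algebras commute by \eqref{eq:T}, and (F3) applies to each of them with $\sigma=\rho_M$.
Let $P_c$ run over the nonzero products of $k$ minimal central projections, one from each $\mathcal A_i$.
The $P_c$ sum to the identity and commute with $\rho_M$ and with all the $\mathcal A_i$.
The $\mathcal A_iP_c$ are commuting type I factors.
Hence $P_c\HH=\HH_{0,c}\otimes\HH_{1,c}\otimes\cdots\otimes\HH_{k,c}$, with $\mathcal A_iP_c=\mathcal B(\HH_{i,c})$ for $i\ge1$.
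By (F3) on $P_c\HH$, the operator $\rho_MP_c$ factorizes between each $\HH_{i,c}$ and the rest, so $\rho_MP_c=r_c\bigotimes_{i=0}^k\sigma_{i,c}$ with states $\sigma_{i,c}$.
For indicator functions $\varphi_i$ of $X_i$, \eqref{eq:T} now gives
\begin{equation}
\E[\varphi_1\cdots\varphi_k\,\rho]=\bigoplus_cr_c\,\sigma_{0,c}\otimes\bigotimes_{i=1}^k\sigma_{i,c}^{1/2}\,\big(T(\varphi_i)P_c\big)\,\sigma_{i,c}^{1/2}\;.
\end{equation}
The $i$-th factor is a normalized measure with values in the positive trace-class operators, i.e., a classical-quantum state.
We conclude by absorbing $\HH_{0,c}$ into $\HH_{1,c}$.
\end{proof}

\section{The de Bruijn identity and the Stam inequality for the profile}\label{sec:Stam}
Consider the linear span of the products $\varphi a$, with $\varphi$ a bounded random variable and $a\in\mathcal B(\HH)$.
On this span we put $\omega(F)=\E\Tr[\rho F]$ and, for $0<s<1$,
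\begin{equation}
\langle F,G\rangle_s=s\,\omega(F^\dag G)+(1-s)\,\omega(GF^\dag)\;.
\end{equation}
Let $L^2$ be the Hilbert space obtained by quotient and completion.
The norms $\|\cdot\|_s$ are equivalent, and $L^2$ contains the square integrable random variables.
Let $\KK(Y,M)$ be the closed span of the $\varphi(Y)a$, and $\Pi_{Y,M}$ the projection onto it that is orthogonal for $\langle\cdot,\cdot\rangle_s$.
We write $\KK(M)$ and $\Pi_M$ when $Y$ is constant.
The elements $e^{iq\cdot Y}a$ are total in $\KK(Y,M)$.
By the Kaplansky density theorem, $a$ can be restricted to any weakly dense $*$-subalgebra of $\mathcal B(\HH)$.
Projections act componentwise on $n$-tuples, and squared norms are summed over the components.

For $t>0$ we write $X^t=X+W$, where $W$ is a centered Gaussian vector with covariance $t$ times the identity, independent of $X$ and $\rho$.
\begin{defn}[Fisher information of order $s$]
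We define
\begin{equation}
J_s(t;X|M)=\frac1n\,\|\xi\|_s^2\;,\qquad\xi=\Pi_{X^t,M}(W/t)\;,
\end{equation}
and call $\xi$ the score.
\end{defn}
The score is a logarithmic derivative of the kind used in quantum estimation \cite{Yamagata}.
An equivalent definition is
\begin{equation}\label{eq:var}
n\,J_s(t;X|M)=\sup_F\Big(2\operatorname{Re}\omega(F^\dag\cdot W)/t-\|F\|_s^2\Big)\;,
\end{equation}
where the components of $F$ are finite sums of terms $e^{iq\cdot X^t}a$.
Hence $J_s$ is lower semicontinuous in $(s,t)$ and convex in $s$.
Replacing $F$ by $F^\dag$ shows that $J_s=J_{1-s}$, and compressing $F$ shows that we can restrict $\HH$ to the support of $\rho_M$.
If $\E\|X-\E X\|^2\le n\sigma^2$, then
\begin{equation}\label{eq:bounds}
\frac1{t+\sigma^2}\le J_s(t;X|M)\le\frac1t\;,
\end{equation}
where the lower bound follows by pairing $\xi$ with $X^t-\E X$.
Finally, for any $\gamma>0$ we have $J_s(t;X/\sqrt\gamma\,|M)=\gamma\,J_s(\gamma t;X|M)$.

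Let $g_t$ be the density of $W$.
The operator-valued density of $(X^t,M)$ is $f_t(y)=\E[g_t(y-X)\rho]$, and for any bounded operator-valued $F$
\begin{equation}\label{eq:parts}
\omega\big(F(X^t)\,W_l/t\big)=-\int\Tr[F\,\partial_lf_t]\dd y\;,\qquad l=1,\ldots,n\;.
\end{equation}
The next statement is the de Bruijn identity of \cite{DH,DP}, expressed through $J_s$ and under our weaker hypotheses.

\begin{prop}[de Bruijn identity]\label{prop:dB}
For any $0<t<t'$,
\begin{equation}\label{eq:dB}
\ln N(X^{t'}|M)-\ln N(X^t|M)=\int_t^{t'}\!\!\int_0^1J_s(u;X|M)\dd s\dd u\;.
\end{equation}
Moreover, $t\le N(X^t|M)\le t+\sigma^2$, and $N(X^t|M)\to N(X|M)$ for $t\to0$.
\end{prop}
\begin{proof}
Suppose first that $\HH$ has finite dimension and $\rho_M$ is faithful.
Then $\E[1_{\|X\|\le R}\,\rho]>0$ for some $R$.
Hence $f_t(y)>0$ and $\|\ln f_t(y)\|\le C(1+\|y\|^2)$, locally uniformly in $t>0$.
By \eqref{eq:parts}, the score solves $s\,\xi_lf_t+(1-s)f_t\,\xi_l=-\partial_lf_t$.
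In an eigenbasis of $f_t(y)$, with eigenvalues $\lambda_a$, we get
\begin{equation}\label{eq:Jexp}
n\,J_s(t;X|M)=\int\sum_{l,a,b}\frac{|(\partial_lf_t)_{ab}|^2}{s\lambda_b+(1-s)\lambda_a}\dd y\;.
\end{equation}
We have $S(X^t|M)=-\int\Tr[f_t\ln f_t]\dd y-S(M)$ and $\partial_tf_t=\frac12\nabla^2f_t$.
Since $X$ has finite second moments, $f_t$ and its first two derivatives in $y$, multiplied by $1+\|y\|^2$, have an integrable majorant locally uniformly in $t$.
We can therefore differentiate under the integral and integrate by parts:
\begin{equation}
\frac{\mathrm d}{\mathrm dt}S(X^t|M)=\frac12\int\sum_l\Tr[\partial_lf_t\,\partial_l\ln f_t]\dd y
=\frac12\int\sum_{l,a,b}|(\partial_lf_t)_{ab}|^2\,\frac{\ln\lambda_a-\ln\lambda_b}{\lambda_a-\lambda_b}\dd y\;.
\end{equation}
The last fraction equals $\int_0^1(s\lambda_b+(1-s)\lambda_a)^{-1}\dd s$, which gives \eqref{eq:dB}.

In any dimension, the bounds on $N(X^t|M)$ follow from $0\le I(X^t:M)\le I(X^t:X)$ and from the Gaussian upper bound to $S(X^t)$.
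In infinite dimension, take projections $P_d\uparrow1$ of rank $d$.
Let $M_d$ be the system with state $P_d\rho P_d\oplus\Tr[(1-P_d)\rho]$, i.e., the restriction of $M$ to the algebra $\mathcal B(P_d\HH)\oplus\mathbb C(1-P_d)$.
Its score is block diagonal, so it is the projection of $W/t$ onto the functions of $X^t$ with values in this algebra.
These algebras increase and their union is weakly dense.
Hence $J_s(t;X|M_d)\uparrow J_s(t;X|M)$, and $I(X^t:M_d)\uparrow I(X^t:M)$ by \cite[Corollary 5.12]{OP}.
Thus \eqref{eq:dB} passes to the limit.

Finally, $S(X^t)\to S(X)$ for $t\to0$, because $S(X^t)\ge S(X)$ and the relative entropy to a fixed Gaussian is weakly lower semicontinuous.
This settles the case $S(X)=-\infty$.
Otherwise $f_t\to f$ in $L^1$ for the trace norm.
Lower semicontinuity of the relative entropy and $I(X^t:M)\le I(X:M)$ then give $I(X^t:M)\to I(X:M)$.
\end{proof}

\begin{defn}[entropy power profile]\label{def:N}
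For $0<s<1$,
\begin{equation}
N_s(X|M)=\exp\int_0^\infty\Big(\frac1{1+t}-J_s(t;X|M)\Big)\dd t\;.
\end{equation}
\end{defn}
By \eqref{eq:bounds} with $\sigma>0$, the integrand has an integrable upper bound independent of $s$, and $0\le N_s(X|M)\le\sigma^2$.
Tonelli's theorem and Proposition \ref{prop:dB} then prove \eqref{eq:geo}.
A change of variables gives, for any $\gamma>0$,
\begin{equation}\label{eq:scale}
\int_0^\infty\Big(\frac1{1+t}-\gamma\,J_s(\gamma t;X|M)\Big)\dd t=\ln\frac{N_s(X|M)}{\gamma}\;.
\end{equation}

\begin{prop}\label{prop:flat}
Let $S(X|M)$ be finite.
Then $s\mapsto\ln N_s(X|M)$ is finite, concave and symmetric about $1/2$.
It is constant iff the states $\rho(x)$, for $x$ outside a null set, commute.
\end{prop}
\begin{proof}
Concavity and symmetry follow from \eqref{eq:var}, and finiteness then follows from \eqref{eq:geo}.
Commuting states have a common eigenbasis.
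In that case $F$ in \eqref{eq:var} can be taken diagonal, and $J_s$ does not depend on $s$.

Conversely, let the profile be constant.
Since $J_{1/4}\ge J_{1/2}$, there is a $t$ at which they are equal.
The score $\xi$ of order $1/2$ is self-adjoint, so $\|\xi\|_s$ does not depend on $s$.
Hence $\xi$ attains the supremum in \eqref{eq:var} also for $s=1/4$, and it is the score for both orders.
It follows that $\omega(F\xi_l)=\omega(\xi_lF)=\omega(FW_l/t)$ for any $F\in\KK(X^t,M)$.
By cyclicity of the trace, $\omega(G\,\varphi f_ta)=\omega(\varphi af_t\,G)$ for any bounded function $G$ of $X^t$, where $\varphi$ and $f_t$ are evaluated at $X^t$.
Letting $G\to\xi_l$ and using \eqref{eq:parts}, we get $[f_t,\partial_lf_t]=0$.

Fix $y_0$ and a small circle around a nonzero eigenvalue of $f_t(y_0)$.
Near $y_0$, the corresponding spectral projection of $f_t(y)$ has derivative $\frac1{2\pi i}\,\partial_lf_t\oint(z-f_t)^{-2}\dd z=0$.
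The projection at $y_0$ therefore commutes with $f_t(y)$ near $y_0$, and by analyticity for all $y$.
So all the $f_t(y)$ commute.
The same holds for the $\rho(x)$, since the convolution with $g_t$ is injective on finite measures.
\end{proof}

\begin{thm}[Stam inequality of order $s$]\label{thm:Stam}
Let $X_1,\ldots,X_k$ have finite second moments and be conditionally independent given $M$, and let $\beta$ be a nonzero fractional packing.
Let $t_i\ge0$ be such that $t_A=\sum_{i\in A}t_i>0$ whenever $\beta_A>0$; the sums below run over these $A$.
Then, for any $0<s<1$ and any real $\lambda_A$ with $\sum_A\beta_A\lambda_A=1$,
\begin{equation}\label{eq:linStam}
J_s(t_{[k]};X_{[k]}|M)\le\sum_A\beta_A\,\lambda_A^2\,J_s(t_A;X_A|M)\;.
\end{equation}
In particular,
\begin{equation}\label{eq:Stam}
\frac1{J_s(t_{[k]};X_{[k]}|M)}\ge\sum_A\frac{\beta_A}{J_s(t_A;X_A|M)}\;.
\end{equation}
\end{thm}
\begin{proof}
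Consider the decomposition of Theorem \ref{thm:ind}.
In \eqref{eq:var}, replacing $F$ by its block diagonal part preserves the first term and does not increase the norm.
The supremum then splits over the blocks.
So each Fisher information in \eqref{eq:linStam} is the average, with weights $r_c$, of its values on the blocks, and it suffices to treat product states.

Let $W_1,\ldots,W_k$ here denote independent Gaussian noise vectors with variances $t_i$.
Put $Y_A=X_A+W_A$, $M_A=(M_i)_{i\in A}$ and $\xi_A=\Pi_{Y_A,M_A}(W_A/t_A)$.
Let $F=e^{iq\cdot Y_A}a$ and $G=e^{iq'\cdot Y_{A^c}}b$, with $a$ acting on $M_A$ and $b$ on $M_{A^c}$.
By independence,
\begin{equation}\label{eq:orth}
\langle FG,\,\xi_A-W_A/t_A\rangle_s=\overline{\omega(G)}\,\langle F,\,\xi_A-W_A/t_A\rangle_s=0\;.
\end{equation}
The choice $q'=0$ shows that $\xi_A=\Pi_{Y_A,M}(W_A/t_A)$.
So the memories outside $A$ are irrelevant, and $\|\xi_A\|_s^2=nJ_s(t_A;X_A|M)$.
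Put $\Pi=\Pi_{Y_{[k]},M}$.
The choice $q'=q$ gives the first equality in
\begin{equation}\label{eq:proj}
\Pi\,\xi_A=\Pi(W_A/t_A)=\xi_{[k]}\;.
\end{equation}
The second holds because $W_A/t_A-W_{[k]}/t_{[k]}$ is centered and independent of $(W_{[k]},X_{[k]},\rho)$.

Let $E_i$ be the map that applies $\omega$ to the $i$-th tensor factor $(X_i,W_i,M_i)$.
The $E_i$ are commuting idempotents, symmetric for both $\omega(F^\dag G)$ and $\omega(GF^\dag)$.
Hence the $Q_B=\prod_{i\in B}(1-E_i)\prod_{i\notin B}E_i$, $B\subseteq[k]$, are mutually orthogonal projections that sum to the identity.
We have $\omega(\xi_A)=0$ and $E_i\xi_A=\xi_A$ for $i\notin A$, so $Q_B\xi_A=0$ unless $\emptyset\ne B\subseteq A$.
By \eqref{eq:proj}, the Cauchy--Schwarz inequality and \eqref{eq:pack},
\begin{align}
\|\xi_{[k]}\|_s^2&\le\Big\|\sum_A\beta_A\lambda_A\xi_A\Big\|_s^2=\sum_{B\ne\emptyset}\Big\|\sum_{A\supseteq B}\beta_A\lambda_AQ_B\xi_A\Big\|_s^2\nonumber\\
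&\le\sum_{B\ne\emptyset}\Big(\sum_{A\supseteq B}\beta_A\Big)\sum_A\beta_A\lambda_A^2\|Q_B\xi_A\|_s^2\le\sum_A\beta_A\lambda_A^2\|\xi_A\|_s^2\;.
\end{align}
This is \eqref{eq:linStam}.
Taking $\lambda_A$ proportional to $1/J_s(t_A;X_A|M)$ gives \eqref{eq:Stam}.
\end{proof}

\section{The refined Entropy Power Inequality with quantum conditioning}\label{sec:EPI}
\begin{thm}[refined Entropy Power Inequality]\label{thm:EPI}
Let $X_1,\ldots,X_k$ be random variables with values in $\R^n$ and finite second moments, conditionally independent given a quantum system $M$ with separable Hilbert space.
For any fractional packing $\beta$ and any $0<s<1$,
\begin{equation}\label{eq:EPIs}
N_s(X_{[k]}|M)\ge\sum_A\beta_A\,N_s(X_A|M)\;.
\end{equation}
Consequently,
\begin{equation}\label{eq:EPI}
N(X_{[k]}|M)\ \ge\ \exp\int_0^1\ln\Big(\sum_A\beta_A\,N_s(X_A|M)\Big)\dd s\ \ge\ \sum_A\beta_A\,N(X_A|M)\;.
\end{equation}
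\end{thm}
\begin{proof}
Fix $s$.
We discard the sets with $\beta_AN_s(X_A|M)=0$, and assume that some set remains.
By approximation from below, we can take the $\beta_A$ rational.
It suffices to show that
\begin{equation}
N_s(X_{[k]}|M)\ge\gamma:=\sum_A\beta_A\gamma_A
\end{equation}
for any rational numbers $0<\gamma_A\le N_s(X_A|M)$.

Theorem \ref{thm:Stam}, with a single set $A$ of weight one and $t_i=0$ outside $A$, gives $J_s(t;X_{[k]}|M)\le J_s(t;X_A|M)$.
Thus $N_s(X_{[k]}|M)\ge N_s(X_A|M)\ge\gamma_A$, and we are done if $\gamma_A\ge\gamma$ for some $A$.

Otherwise we split the Gaussian noise among the sets, in the spirit of \cite{MB,MG}.
Choose a positive integer $m$ such that all the $m_A=m\gamma_A/\gamma<m$ are integers, and fix $t>0$.
Assign noise variance zero to $X_1,\ldots,X_k$.
Adjoin $m$ identically zero variables, indexed by $\mathbb Z_m$, each with noise variance $\gamma t/m$.
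For each $A$, give weight $\beta_A/m$ to each of the $m$ unions of $A$ with a cyclic interval of $\mathbb Z_m$ of length $m_A$.
An old index $i$ is covered with total weight $\sum_{A\ni i}\beta_A\le1$, and a new index with total weight $\sum_A\beta_Am_A/m=1$.
So this is a fractional packing, and \eqref{eq:linStam} with coefficients $\gamma_A/\gamma$ gives
\begin{equation}
\gamma\,J_s(\gamma t;X_{[k]}|M)\le\sum_A\frac{\beta_A\gamma_A}{\gamma}\;\gamma_A\,J_s(\gamma_At;X_A|M)\;.
\end{equation}
The weights $\beta_A\gamma_A/\gamma$ sum to one.
Integrating over $t$ with the help of \eqref{eq:scale},
\begin{equation}
\ln\frac{N_s(X_{[k]}|M)}{\gamma}\ge\sum_A\frac{\beta_A\gamma_A}{\gamma}\ln\frac{N_s(X_A|M)}{\gamma_A}\ge0\;,
\end{equation}
which proves \eqref{eq:EPIs}.

The first inequality in \eqref{eq:EPI} follows from \eqref{eq:EPIs} and \eqref{eq:geo}.
For the second, we can assume that the last term is positive.
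Then $h(s)=\sum_A\beta_AN_s(X_A|M)$ has an integrable logarithm.
By \eqref{eq:geo} and Jensen's inequality,
\begin{equation}\label{eq:Jensen}
\frac{\beta_AN(X_A|M)}{\exp\int_0^1\ln h(s)\dd s}=\exp\int_0^1\ln\frac{\beta_AN_s(X_A|M)}{h(s)}\dd s\le\int_0^1\frac{\beta_AN_s(X_A|M)}{h(s)}\dd s\;,
\end{equation}
and the right-hand sides sum to one.
\end{proof}

\begin{cor}
Let $X$ and $Y$ be conditionally independent given $M$, with finite second moments and finite conditional entropies. Then
\begin{equation}\label{eq:two}
N(X+Y|M)\ge\exp\int_0^1\ln\big(N_s(X|M)+N_s(Y|M)\big)\dd s\;.
\end{equation}
The right-hand side is strictly larger than $N(X|M)+N(Y|M)$ unless the two profiles are proportional.
In particular, it is strictly larger if the states of $M$ conditioned on $Y$ commute and those conditioned on $X$ do not.
\end{cor}
\begin{proof}
Combine Theorem \ref{thm:EPI}, the equality condition in \eqref{eq:Jensen} and Proposition \ref{prop:flat}.
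\end{proof}

We now turn to optimality.
Let $X$ be a scalar centered Gaussian variable with variance $\sigma^2>0$.
Let $M$ consist of finitely many bosonic modes, with quadratures satisfying $[R_a,R_b]=i\Delta_{ab}$.
We call $M$ a \emph{Gaussian memory} for $X$ if $\rho(x)$ is the Gaussian state with mean $x\,d$ and covariance matrix $\Gamma$, for a fixed real vector $d$ and a fixed $\Gamma$.

\begin{prop}[Gaussian memories]\label{prop:Gauss}
For a Gaussian memory,
\begin{equation}\label{eq:v}
N_s(X|M)=\big(\sigma^{-2}+d^T\Gamma_s^{-1}d\big)^{-1}\;,\qquad\Gamma_s=\Gamma+i\big(s-\tfrac12\big)\Delta\;.
\end{equation}
Consider a product state in which each $M_i$ is a Gaussian memory for $X_i$.
If \eqref{eq:pack} is an equality for every $i$, then \eqref{eq:EPIs} and the first inequality in \eqref{eq:EPI} are equalities.
\end{prop}
\begin{proof}
We have $\Gamma_s>0$, since $\Gamma>0$ and $\Gamma\pm i\Delta/2\ge0$.
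By truncation, the $R_a$ belong to $\KK(M)$.
Their Gram matrix is $\Gamma_s+\sigma^2dd^T$, and $\langle R_a,X\rangle_s=\sigma^2d_a$.
Let $\hat X$ be the projection of $X$ onto their complex span.
Then $v=\|X-\hat X\|_s^2$ equals the right-hand side of \eqref{eq:v}.
The element $\eta=W/t-(X^t-\hat X)/(t+v)$ is orthogonal to $X^t$ and to all the $R_a$.
For any real linear combination $\ell$ of $X^t$ and the $R_a$, Wick's formula gives
\begin{equation}
\langle e^{i\ell},\eta\rangle_s=-i\,\omega(e^{-i\ell})\,\langle\ell,\eta\rangle_s=0\;.
\end{equation}
The $e^{i\ell}$ are total in $\KK(X^t,M)$, so the score is $(X^t-\hat X)/(t+v)$.
Hence $J_s(t;X|M)=1/(t+v)$ and $N_s(X|M)=v$.

In a product state, $M$ is a Gaussian memory for each $X_A$.
Linear expressions in different pairs $(X_i,M_i)$ are orthogonal, so the squared distances $v$ add up.
Thus $N_s(X_A|M)=\sum_{i\in A}N_s(X_i|M_i)$, which gives the equalities.
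\end{proof}
Taking $n$ independent copies gives equality cases in $\R^n$.

\begin{rem}\label{rem:gap}
For one mode with $\Gamma=\nu\,1$ and $\nu\ge1/2$,
\begin{equation}\label{eq:mode}
d^T\Gamma_s^{-1}d=\frac{\|d\|^2\,\nu}{\nu^2-\frac14+s(1-s)}\;.
\end{equation}
Take coherent states ($\nu=1/2$) with $\|d\|^2=2$ and $\sigma=1$, so that $1/N_s(X|M)=1+1/(s(1-s))$.
Let $Y$ be independent of $(X,M)$, with $N(Y)=\epsilon\to0$.
The lower bound to $N(X+Y|M)-N(X|M)$ given by \eqref{eq:DP} is $\epsilon$.
The one given by \eqref{eq:two} is asymptotic to $2N(X|M)\,\epsilon\ln(1/\epsilon)$, and it is exact for Gaussian $Y$.
\end{rem}

\section{Applications}\label{sec:app}
\subsection{The central limit theorem with quantum conditioning}
The entropic central limit theorem is due to Barron \cite{Barron}; see \cite{MYYZ,YYYW} for classical conditioning.
Let $V_s$ be the Gram matrix, for $\langle\cdot,\cdot\rangle_s$, of the $n$ components of $X-\Pi_MX$.
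Such matrices occur in Bayesian quantum estimation \cite{ZYS}.
For classical $M$, they all equal the average conditional covariance of $X$.

\begin{lem}\label{lem:cap}
For any $t>0$, $\KK(X^t,M)\cap\KK(X,M)=\KK(M)$.
\end{lem}
\begin{proof}
We can take $\rho=\rho(X)$.
The map $F\mapsto(F\rho^{1/2},\rho^{1/2}F)$ identifies $L^2$, up to an equivalent norm, with a space of pairs of square integrable functions with values in the Hilbert--Schmidt operators.
Let $u$ belong to the intersection.
Its pair $(u_1(x),u_2(x))$ depends only on $x$, and $u=\lim_jF_j(X^t)$ with bounded $F_j$.
Since $g_t>0$, along a subsequence there is a $y$ such that $F_j(y)\rho(x)^{1/2}\to u_1(x)$ and $\rho(x)^{1/2}F_j(y)\to u_2(x)$ for almost every $x$.
Hence $\rho(x')^{1/2}u_1(x)=u_2(x')\rho(x)^{1/2}$ almost everywhere.

Let $\mathcal G$ be the space of square integrable $\HH$-valued functions of $X$.
Define Hilbert--Schmidt operators $\Lambda,U_1:\mathcal G\to\HH$ and $U_2:\HH\to\mathcal G$ by $\Lambda\psi=\E[\rho^{1/2}\psi]$, $U_1\psi=\E[u_1\psi]$ and $U_2h=u_2h$.
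Then
\begin{equation}\label{eq:Lambda}
\Lambda\Lambda^\dag=\rho_M\;,\qquad\Lambda^\dag U_1=U_2\Lambda\;.
\end{equation}
We work on the support of $\rho_M$, as we do in the rest of this subsection, so $\Lambda$ has dense range.
By \eqref{eq:Lambda}, both $U_1$ and $U_2^\dag$ vanish on $\ker\Lambda$.
Let $P_\epsilon$ and $Q_\epsilon$ be the spectral projections of $\Lambda\Lambda^\dag$ and $\Lambda^\dag\Lambda$ on $[\epsilon,\infty)$.
The bounded operators $a_\epsilon=P_\epsilon U_1\Lambda^\dag\rho_M^{-1}P_\epsilon$ satisfy
\begin{equation}
a_\epsilon\Lambda=P_\epsilon U_1Q_\epsilon\to U_1\;,\qquad\Lambda^\dag a_\epsilon=Q_\epsilon U_2P_\epsilon\to U_2
\end{equation}
in the Hilbert--Schmidt norm for $\epsilon\to0$.
This means $a_\epsilon\to u$ in $L^2$, so $u\in\KK(M)$.
The other inclusion is clear.
\end{proof}
Lemma \ref{lem:cap} is thus to be read with $\HH$ equal to the support of $\rho_M$.
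This restriction changes neither the entropies nor $J_s$ nor $V_s$.

\begin{thm}[central limit theorem with quantum conditioning]\label{thm:CLT}
Let $(X_i,M_i)$ be independent copies of $(X,M)$, where $X$ has finite second moments, and put $\bar X_k=X_{[k]}/\sqrt k$.
Then $S(\bar X_k|M_{[k]})$ is nondecreasing in $k$.
If $S(X|M)$ is finite,
\begin{equation}\label{eq:CLT}
\lim_{k\to\infty}S(\bar X_k|M_{[k]})=\frac12\int_0^1\ln\det(2\pi e\,V_s)\dd s\;.
\end{equation}
\end{thm}
\begin{proof}
Give weight $1/(k-1)$ to each subset of $[k]$ of size $k-1$.
Theorem \ref{thm:EPI} yields the monotonicity.
Similarly, \eqref{eq:Stam} with all $t_i=t$ shows that $J_s(t;\bar X_k|M_{[k]})$ is nonincreasing in $k$.
We claim that
\begin{equation}\label{eq:Jlim}
\lim_{k\to\infty}n\,J_s(t;\bar X_k|M_{[k]})=\Tr\big[(t+V_s)^{-1}\big]\;.
\end{equation}
Then \eqref{eq:CLT} follows by monotone convergence in Definition \ref{def:N} and \eqref{eq:geo}, since the double integral is finite for $k=1$.

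To prove \eqref{eq:Jlim}, assume $\E X=0$ and consider the space $L^2$ of a single copy of $(X,W,M)$.
Put $Y=X+W$ and $Z=W/\sqrt t$.
For $\eta\in L^2$, let $\bar\eta=k^{-1/2}\sum_i\eta_i$ be the normalized sum of its $k$ copies.
If $\omega(\eta)=0$, then $\|\bar\eta\|_s=\|\eta\|_s$.
With $\Pi_k=\Pi_{\bar Y,M_{[k]}}$, the set
\begin{equation}
\mathcal N=\big\{\eta:\ \omega(\eta)=0,\ \|\Pi_k\bar\eta\|_s\to0\big\}
\end{equation}
is therefore a closed subspace.
It contains $\KK(Y,M)^\perp$, by the factorization used in \eqref{eq:orth}.

Next let $\eta=H_\mu(Z)\,u$, with $H_\mu$ a normalized Hermite polynomial of degree $|\mu|\ge1$ and $u\in\KK(X,M)$.
Since $\E[H_\mu(Z_i)|\bar Z]=k^{-|\mu|/2}H_\mu(\bar Z)$, we have
\begin{equation}
\|\Pi_k\bar\eta\|_s\le k^{-(|\mu|+1)/2}\,\Big\|\sum_iu_i\Big\|_s\;.
\end{equation}
The last norm is at most $k\|u\|_s$, and equals $\sqrt k\,\|u\|_s$ if $\omega(u)=0$.
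So $\eta\in\mathcal N$ if $|\mu|\ge2$, or if $|\mu|=1$ and $\omega(u)=0$.

Any $F\in\mathcal N^\perp$ thus lies in $\KK(Y,M)$ and has Hermite expansion $F=u+b\cdot W$, with $u\in\KK(X,M)$ and $b\in\mathbb C^n$.
By Lemma \ref{lem:cap}, $F-b\cdot Y\in\KK(M)$.
Hence $\mathcal N$ contains the orthogonal complement of the closed subspace $\mathcal L$ spanned by $\KK(M)$ and the components of $Y$.

Let $L$ be the projection of $W/t$ onto $\mathcal L$.
The components of $W/t-L$ lie in $\mathcal N$, and $\Pi_k\bar L=\bar L$.
So $\Pi_k(\bar W/t)-\bar L\to0$, and the limit in \eqref{eq:Jlim} is $\|L\|_s^2$.
Now $W$ is orthogonal to $\KK(M)$, and the complement of $\KK(M)$ in $\mathcal L$ is spanned by the components of $Y-\Pi_MX$.
These have Gram matrix $t+V_s$, and their inner products with the components of $W/t$ form the identity matrix.
Thus $\|L\|_s^2=\Tr[(t+V_s)^{-1}]$.
\end{proof}

\subsection{The logarithmic Sobolev inequality with quantum conditioning}
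For an operator-valued density $f$, put $\mathcal E(f)=\int\|\nabla\sqrt f\|_2^2\dd x$.
Without conditioning, Stam's inequality $e^{2S(X)/n}\mathcal E(f)\ge\pi e\,n/2$ is the sharp Euclidean logarithmic Sobolev inequality.
Logarithmic Sobolev inequalities are known to deteriorate in the presence of a quantum reference system \cite{BR}.
The Stam inequalities of order $s$ determine the exact loss on $\R^n$.

\begin{thm}[logarithmic Sobolev inequality with quantum conditioning]\label{thm:LSI}
Let $X$ have finite second moments, and let $(X,M)$ have an operator-valued density $f$ such that $\sqrt f$ has a square integrable weak gradient.
Then
\begin{equation}\label{eq:LSI2}
e^{2S(X|M)/n}\,\mathcal E(f)\ge4n\;.
\end{equation}
For any $n$, no constant larger than $4$ is valid for all $M$.
\end{thm}
\begin{proof}
The probability density $w(s)=\frac8\pi\sqrt{s(1-s)}$ satisfies
\begin{equation}\label{eq:w}
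\int_0^1\frac{w(s)\dd s}{s\lambda+(1-s)\lambda'}=\frac4{(\sqrt\lambda+\sqrt{\lambda'})^2}\;,\qquad\int_0^1\ln w(s)\dd s=\ln\frac8{\pi e}\;.
\end{equation}
The first identity is the Stieltjes transform of the semicircle law.

Let first $M$ have finite dimension, and write $J_s(t)=J_s(t;X|M)$.
We have $(\partial_l\sqrt{f_t})_{ab}=(\partial_lf_t)_{ab}/(\sqrt{\lambda_a}+\sqrt{\lambda_b})$, so \eqref{eq:Jexp} and \eqref{eq:w} give
\begin{equation}
4\,\mathcal E(f_t)=n\int_0^1w(s)J_s(t)\dd s\;.
\end{equation}
Applying \eqref{eq:Stam} to $X$ and the zero variable gives $1/J_s(t+u)\ge1/J_s(t)+u$.
By Proposition \ref{prop:dB},
\begin{equation}
\ln N(X^t|M)\ge\lim_{t'\to\infty}\Big(\ln t'-\int_0^1\ln\big(1+(t'-t)J_s(t)\big)\dd s\Big)=-\int_0^1\ln J_s(t)\dd s\;.
\end{equation}
Jensen's inequality for the function $w(s)J_s(t)$ then yields
\begin{equation}
\ln N(X^t|M)\ge\ln\frac8{\pi e}-\ln\frac{4\,\mathcal E(f_t)}n\;,
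\end{equation}
which is \eqref{eq:LSI2} for $X^t$.

In general, with $e_l$ the coordinate vectors,
\begin{equation}
\mathcal E(f)=\lim_{h\to0}\frac2{h^2}\sum_l\Big(1-\int\Tr\Big[\sqrt{f(x+he_l)}\sqrt{f(x)}\Big]\dd x\Big)\;.
\end{equation}
The overlap $\Tr[\sqrt\sigma\sqrt\tau]$ is jointly concave and does not decrease under channels \cite{Lieb,OP}.
Hence $\mathcal E$ does not increase when we convolve with $g_t$, or when we pass to the system $M_d$ of the proof of Proposition \ref{prop:dB}.
So $e^{2S(X^t|M_d)/n}\mathcal E(f)\ge4n$, and \eqref{eq:LSI2} follows for $d\to\infty$ and then $t\to0$.

Both $S$ and $\mathcal E$ are additive on independent copies, so it suffices to prove optimality for $n=1$.
Take a Gaussian memory whose $j$-th mode is in the thermal state $\theta_j$ with covariance $\nu_j\,1$, displaced in position by $x\,d_j$.
Let $P$ be the momentum operator.
In the Fock basis, $|P_{m,m+1}|^2=(m+1)/2$, and $\theta_j$ has geometric eigenvalues with ratio $(\nu_j-\frac12)/(\nu_j+\frac12)$.
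This gives
\begin{equation}
\big\|[P,\sqrt{\theta_j}]\big\|_2^2=\Big(\sqrt{\nu_j+\tfrac12}+\sqrt{\nu_j-\tfrac12}\Big)^{-2}\;.
\end{equation}
The cross terms in $\mathcal E(f)$ vanish because $\Tr\big[\sqrt{\theta_j}\,[P,\sqrt{\theta_j}]\big]=0$.
By \eqref{eq:v}, \eqref{eq:mode} and \eqref{eq:w},
\begin{equation}
4\,\mathcal E(f)=\sigma^{-2}+4\sum_jd_j^2\,\big\|[P,\sqrt{\theta_j}]\big\|_2^2=\int_0^1\frac{w(s)}{N_s(X|M)}\dd s\;.
\end{equation}
Now take $K^2$ modes, with $\sigma^2=K$, $\nu_j^2=\frac14+(j/K)^2$ and $d_j^2\nu_j=1/K$.
For $K\to\infty$,
\begin{equation}
\frac1{N_s(X|M)}=\frac1K+\frac1K\sum_{j=1}^{K^2}\frac1{(j/K)^2+s(1-s)}\ \longrightarrow\ \int_0^\infty\frac{\mathrm du}{u^2+s(1-s)}=\frac4{w(s)}\;,
\end{equation}
and the left-hand side stays between $4/5$ and $1+4/w(s)$.
By dominated convergence and \eqref{eq:geo}, $\mathcal E(f)\to1$ and $N(X|M)\to2/(\pi e)$.
Therefore $e^{2S(X|M)}\mathcal E(f)\to4$.
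\end{proof}

\section{Conclusions}\label{sec:concl}
The inequality \eqref{eq:DP} is a consequence of a continuum of Entropy Power Inequalities, one for each weighting $s$ of the two operator orderings, and each of them holds for overlapping sums (Theorem \ref{thm:EPI}).
They coincide for a classical memory.
For a quantum memory, keeping them separate gives a bound that is exact on scalar Gaussian variables with independent Gaussian memories, the limit \eqref{eq:CLT}, and the optimal constant in \eqref{eq:LSI}.
We have not classified all the equality cases of Theorem \ref{thm:EPI}.
The conditional Kac--Bernstein theorem of \cite{HZH} is a natural starting point for this problem.

\end{document}
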